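# LOCAL MINIMA IN BAYESIAN CUBATURE WITH POLYNOMIAL KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian quadrature minimises the posterior integral variance of a Gaussian process with a polynomial kernel. We ask how many nodes are needed, in the worst case over polynomial kernels and measures, before every strict local minimum of this variance is a classical rule. For kernels of degree $m\ge5$ in two variables, a strict local minimum with $n$ nodes and positive variance can exist if and only if $n\le(m-1)(m-2)/2$. In $d\ge2$ variables and degree $m\ge5$, such minima can exist with $(1-o(1))N$ nodes as $d+m\to\infty$, where $N$ is the dimension of the polynomial space. Yet about $2N/(d+1)$ nodes always suffice for zero variance.

***Index Terms*—** Bayesian cubature, polynomial kernels, local minima, real algebraic curves

## 1. INTRODUCTION

Bayesian quadrature [1, 2, 3] attaches a variance to each set of nodes, and so turns the choice of nodes into an optimisation problem. Building on [4], Karvonen and Särkkä [5] showed that for a suitable polynomial kernel the unique global solution is the Gaussian rule. They also proved that interpolatory cubature rules have zero variance for the kernel formed from any basis of the corresponding polynomial space, and suggested that more could be said in several variables.

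In one variable their result extends from global to local minima. If the kernel has degree $m$ and there are more than $m/2$ nodes, a count of zeros shows that every local minimum has zero variance. Related univariate results are known for totally positive kernels [6, 7]. One might hope that in several variables, too, local minimisation finds a classical rule once there are comfortably more nodes than such a rule requires.

The closest multivariate work that we know concerns polynomial neural networks, which lead to the same least-squares problem. Let $N$ be the dimension of the polynomial space. Venturi *et al.* [8] proved that with $N$ terms there are no spurious valleys. They conjectured that a constant multiple of the number of terms needed to represent every target is enough. The spurious valleys constructed in [8], and by Arjevani *et al.* [9] from a failure of density, have fewer terms than that number, which is at most $2\lceil N/(d+1)\rceil$.

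We show that $N$ is the right answer asymptotically. For $d\ge2$ and $m\ge5$, Theorem 7 in Section 3 gives strict local minima of positive variance with up to

$$n_*=\max\Big\{\binom{m-1}{d},\ \Big(1-\frac{30}{d}\Big)N\Big\}\tag{1}$$

nodes. At these minima the posterior variance can be arbitrarily close to the prior variance. Theorem 11 in Section 4 shows that for $d=2$ not one more node is possible. In Section 5 we deduce that the conjecture in [8] fails for monomial activations of degree at least five.

These are worst-case results. We may prescribe the measure and choose the basis, or require orthonormal polynomials and choose the density of the measure. We do not prescribe both at once; Section 6 explains the obstacle.

## 2. CLASSICAL AND BAYESIAN CUBATURE

Throughout, $\Omega\subset\mathbb R^d$ is open and $\mu$ is a probability measure on $\Omega$ with a positive density and finite moments of order $2m$. The space $\mathbb P_m^d$ of real polynomials of degree at most $m$ has dimension $N=N_m^d=\binom{m+d}{d}$. We regard $\mu$ and each cubature rule $Q(q)=\sum_{i=1}^nw_iq(\mathbf x_i)$ as functionals on $\mathbb P_m^d$.

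**Definition 1.** The nodes $\mathcal X=(\mathbf x_1,\dots,\mathbf x_n)$ are *admissible* if the evaluations at them are linearly independent on $\mathbb P_m^d$. A zero of a polynomial is *singular* if the gradient vanishes there. A real singular zero is *solitary* if the Hessian there is definite.

A solitary zero is thus either a local maximum or a local minimum of the polynomial.

### 2.1. Classical cubature

We call $Q$ *classical* if $Q=\mu$ on $\mathbb P_m^d$. The following bound is known; the argument is that of Blekherman and Teitler [10].

**Proposition 2.** *If $m\ge5$, every functional on $\mathbb P_m^d$ is a rule with at most $n_0=2\lceil N/(d+1)\rceil$ nodes in $\Omega$.*

*Proof.* By the Alexander–Hirschowitz theorem [11], for $m\ge5$ no non-zero element of $\mathbb P_m^d$ has singular zeros at $n_0/2$ general points. The map from $n_0/2$ nodes and weights to functionals is therefore a submersion somewhere, and its image has an interior point $Q_0$. Write a given functional $L$ as $[(Q_0+tL)-Q_0]/t$ with $t$ small. □

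### 2.2. Bayesian cubature

Any basis $\varphi_1,\dots,\varphi_N$ of $\mathbb P_m^d$ defines a *polynomial kernel of degree $m$*,

$$k(\mathbf x,\mathbf x')=\sum_{i=1}^N\varphi_i(\mathbf x)\varphi_i(\mathbf x').$$

(For $d=1$ it is denoted $k^{m+1}$ in [5].) All bases orthonormal in $L^2(\mu)$ give the same kernel, the *orthonormal kernel* of $\mu$.

The matrix $[\mathbf K]_{ij}=k(\mathbf x_i,\mathbf x_j)$ is invertible exactly when the nodes are admissible. With $k_\mu=\int k(\cdot,\mathbf x)\,\mathrm d\mu(\mathbf x)$, the Bayesian weights and the posterior integral variance are then

$$\mathbf w=\mathbf K^{-1}k_\mu(\mathcal X),\qquad V(\mathcal X)=\mu(k_\mu)-k_\mu(\mathcal X)^{\mathsf T}\mathbf w.$$

Both are smooth on the open set of admissible nodes in $\Omega^n$. Local minima always refer to this set.

**Definition 3.** A *trap* is a strict local minimum of $V$ at which $V>0$.

### 2.3. The residual polynomial

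The reproducing kernel Hilbert space of $k$ is $\mathbb P_m^d$ with the inner product that makes the $\varphi_i$ orthonormal. Every inner product arises in this way. The Bayesian rule $Q$ is the unique rule on $\mathcal X$ that minimises the dual norm $\|\mu-Q\|$, and $V(\mathcal X)=\|\mu-Q\|^2$ [5, Section 2.3].

Hence $V=0$ exactly when $Q$ is classical, which is automatic for $n=N$. If a classical rule with at most $n\le N$ nodes exists, then $V$ attains zero: discard dependent nodes and add independent ones. In particular, for $m\ge5$ and $n\ge n_0$ a trap is never a global minimum.

The *residual* of a rule $Q$ is $r=k_\mu-\sum_iw_ik(\cdot,\mathbf x_i)$. It is characterised by

$$\langle r,q\rangle=\mu(q)-Q(q)\quad\text{for all }q\in\mathbb P_m^d.\tag{2}$$

A rule on admissible nodes is the Bayesian one if and only if $r$ vanishes at the nodes. In that case $V=\|r\|^2=\mu(r)$, and every other rule $Q'$ satisfies

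$$\|\mu-Q'\|^2=V(\mathcal X)-2Q'(r)+\|Q'-Q\|^2.\tag{3}$$

The first part of the next lemma is a standard optimality condition (compare [1, 6, 9]).

**Lemma 4.** *Let $Q$ be the Bayesian rule on $\mathcal X$ and $r$ its residual.*

*(i) At a local minimum with $V>0$, all weights are non-zero and all nodes are singular zeros of $r$.*

*(ii) If all nodes are singular zeros of $r$ and every $w_i\nabla^2r(\mathbf x_i)$ is negative-definite, then $\mathcal X$ is a trap at which the Hessian of $V$ is positive-definite.*

*Proof.* (i) The left side of (3) is at least $V(\mathcal X)$ for every rule with nodes near $\mathcal X$. If $w_i=0$, this applies to $Q+t\delta_{\mathbf y}$ for all real $t$ and all $\mathbf y$ near $\mathbf x_i$. Then $r$ vanishes on an open set, contrary to $V>0$. Differentiating (3) in the $i$th node now gives $\nabla r(\mathbf x_i)=\mathbf 0$.

(ii) Clearly $r\neq0$. By continuity of the weights, the Bayesian rule $Q'$ on nearby nodes satisfies $-Q'(r)\ge c\sum_i|\mathbf x_i'-\mathbf x_i|^2$ for some $c>0$. Apply (3). □

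For $d=1$, part (i) gives $2n\le m$, which proves the univariate statement in the introduction.

## 3. LOCAL MINIMA WITH ALMOST N NODES

Call a real polynomial *suitable* if it is irreducible over $\mathbb C$ and its leading homogeneous part takes both signs. We first turn solitary zeros of such polynomials into traps.

**Lemma 5.** *Suppose that a suitable polynomial $f$ of degree $m$ has an admissible set of $n$ solitary zeros, at least one of them a maximum. For every $\Omega$, $\mu$, and $0<\varepsilon<1$, there is an $n$-point trap in each of the following settings:*

*(a) the measure is $\mu$, and the kernel is formed from some $L^2(\mu)$-orthogonal basis with $\varphi_1=1$, not necessarily graded by degree;*

*(b) the measure is $\rho\mu$ for some smooth $\rho$ bounded between positive constants, and the kernel is its orthonormal kernel.*

*In both cases the prior integral variance is $1$, and the trap has $V\ge1-\varepsilon$ and a positive-definite Hessian. If all $n$ zeros are maxima, its weights are positive.*

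*Proof.* Let $F$ be the leading part of $f$. The polynomial $c\mapsto\mu((x_1-c)^m)$ is non-zero. After a translation we may therefore assume that $\mu(x_1^m)\ne0$ and that $\Omega$ contains an open ball $B$ centred at the origin.

Choose $\mathbf e$ with $F(\mathbf e)\mu(x_1^m)>0$. Then $\mu(F\circ A)>0$ for the map $A\mathbf x=x_1\mathbf e$, and hence for some invertible $A$. Replace $f$ by $\delta^mf(A\mathbf x/\delta)$ with $\delta>0$ small. Now $\mu(f)>0$, the $n$ zeros lie in $B$, and $f$ takes both signs in $B$.

Let $Q$ be a rule on these zeros, with positive weights at the maxima, negative weights at the minima, and $Q(1)=\varepsilon$. By Lemma 4(ii), it suffices to make a positive multiple of $f$ the residual of a positive multiple of $Q$.

(a) Let $r=(1-\varepsilon)f/\mu(f)$ and $r_0=r-(1-\varepsilon)$. Since $\mu(r_0)=0$ and $Q(r_0)=-\varepsilon(1-\varepsilon)$, we have

$$\mathbb P_m^d=\mathbb R1\oplus\mathbb Rr_0\oplus(\ker\mu\cap\ker Q).$$

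Choose an inner product that makes this sum orthogonal, with $\|1\|=1$ and $\|r_0\|^2=\varepsilon(1-\varepsilon)$. Then (2) holds on each summand, and $V=\mu(r)=1-\varepsilon$. Diagonalising the $L^2(\mu)$ inner product on $\ker\mu$ relative to this one gives the required basis.

(b) For small $c>0$ the polynomial $u=1-f/c$ takes both signs in $B$. It is also irreducible, because reducible forms of a given degree make up a closed set. We take $c$ to be a regular value of $f$. Consider the convex cone $\mathcal C$ of functionals

$$q\mapsto\int qu\psi\,\mathrm d\mu,\qquad 0\le\psi\in C_c^\infty(B).$$

Its dual cone consists of those $q\in\mathbb P_m^d$ with $qu\ge0$ on $B$. Such a $q$ vanishes on the non-empty smooth hypersurface $B\cap\{u=0\}$, across which $u$ changes sign. By irreducibility $u$ divides $q$, so $q$ is a non-negative multiple of $u$. The closure of $\mathcal C$ is therefore the half-space $\{L:L(u)\ge0\}$. By convexity, $\mathcal C$ contains every $L$ with $L(u)>0$.

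Let $\rho_0$ be a small positive constant plus a smooth bump near a zero of $u$, chosen so that $\mu(\rho_0)=1$ and $\mu(u^2\rho_0)<\varepsilon$. Since $Q(u)=\varepsilon$, the functional $q\mapsto Q(q)-\mu(qu\rho_0)$ belongs to $\mathcal C$. Let $\psi$ represent it, and put $Z=1+\mu(\psi)$ and $\rho=(\rho_0+\psi)/Z$. Then

$$\int q\,(1-f/c)\,\rho\,\mathrm d\mu=Q(q)/Z\quad\text{for all }q\in\mathbb P_m^d.$$

This is (2) for the measure $\rho\mu$, its orthonormal kernel, the rule $Q/Z$, and $r=f/c$. Taking $q=1$ gives $V=1-\varepsilon/Z$.

In both cases the kernel mean is $1$, and so is the prior variance. □

We next construct the polynomials. The existence of plane curves with $\binom{m-1}{2}$ solitary zeros is due to Viro, and the curve used below is that of Kenyon and Okounkov [12]; see [13, Theorem 5]. The induction uses the idea of Viro's patchworking, developed for singular hypersurfaces in [14]. Surfaces with more solitary zeros are known [13], but we need the zeros to be admissible.

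Write $g(m)=\binom{m-1}{2}$ and $l=\lfloor(m-1)/2\rfloor$. We use the *genus bound* [15]: the multiplicities $\nu$ of the singular points of an irreducible complex plane curve of degree $\alpha$ satisfy $\sum\binom\nu2\le g(\alpha)$.

**Lemma 6.** *For $d\ge2$ and $m\ge1$ there is a suitable polynomial of degree $m$ with an admissible set of $\binom{m-1}{d}$ solitary zeros, of which at most $\binom ld$ are minima.*

*Proof.* **Two variables.** For $m=1,2$ take $x_1$ and $x_1x_2-1$. For $m\ge3$ let

$$\gamma(t)=(t^m,(1-t)^m),\qquad t\in\mathbb C.$$

The image is an irreducible curve of degree at most $m$ that is invariant under conjugation. Let $f$ be its real defining polynomial.

For $\operatorname{Im}t>0$, the point $\gamma(t)$ is real exactly when the triangle $0,1,t$ has angles $i\pi/m$ at $0$ and $j\pi/m$ at $1$, for integers $i,j\ge1$ with $i+j<m$. In that case

$$\gamma(t)=\gamma(\bar t)=\big((-1)^i|t|^m,\ (-1)^j|1-t|^m\big).\tag{4}$$

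These $g(m)$ points are distinct because $|t|$ and $|1-t|$ determine $t$.

The ratio of the components of $\gamma'(t)$ is a non-zero real multiple of $t/(1-t)$, and so is not real. As $\nabla f$ is real at (4), the equation $\nabla f\cdot\gamma'=0$ forces $\nabla f=\mathbf 0$. The genus bound now gives $\deg f=m$ and shows that each point (4) has multiplicity two. A second differentiation gives $\nabla^2f[\gamma',\gamma']=0$. A non-zero real binary quadratic form with a non-real null direction is definite, so the zeros are solitary.

If $q\in\mathbb P_{m-3}^2$ vanishes at all of them, then $q\circ\gamma$ has $2g(m)=m(m-3)+2$ roots and vanishes identically. Thus $f$ divides $q$, and $q=0$. Since $N_{m-3}^2=g(m)$, the zeros are admissible.

Let $U=\mathbb R^2\setminus[0,\infty)^2$ for even $m$, and $U=\{x_1^{1/m}+x_2^{1/m}<1\}$, with real roots, for odd $m$. This connected open set misses $\gamma(\mathbb R)$, so it contains only finitely many zeros of $f$. We may therefore assume that $f\le0$ on $U$. The set contains every point (4) for which $i$ or $j$ is odd; for odd $m$ this follows from the triangle inequality. At most the remaining $\binom l2$ points are minima.

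For odd $m$ the leading part takes both signs. For even $m$, note that $f$ changes sign at any regular point of $\gamma(\mathbb R)$. Choose a line that avoids the points (4) and passes through points of both signs, and send it to infinity by a projective transformation. This multiplies polynomials of degree at most $m$ by an $m$th power of a linear function. It preserves the properties already proved and makes $f$ suitable.

**Induction on $d$.** Write $\mathbf x=(\mathbf y,z)\in\mathbb R^{d-1}\times\mathbb R$. For $0\le j<m$, let $f_j(\mathbf y)$ and $Y_j$ be the polynomial and set of zeros given by the lemma in degree $m-j$. Put $f_m=-1$.

We first arrange that

$$f_{j-1}<0\ \text{ and }\ f_{j+1}<0\quad\text{on }Y_j\qquad(1\le j<m).\tag{5}$$

Let $\mathbf c_j$ alternate between two distinct points. After a linear change of variables, the leading part $F_j$ of $f_j$ is negative at $\mathbf c_{j+1}-\mathbf c_j$. Replace $f_j$ by $\delta^{m-j}f_j((\mathbf y-\mathbf c_j)/\delta)$. As $\delta\downarrow0$, this tends to $F_j(\mathbf y-\mathbf c_j)$ and $Y_j$ shrinks to $\mathbf c_j$. This gives (5).

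For $1\le j<m$, choose Lagrange polynomials $\ell_{j,\mathbf a}\in\mathbb P_{m-j}^{d-1}$ for the points $\mathbf a\in Y_j$, and set $p_j=f_j+\sum_{\mathbf a}\theta_{j,\mathbf a}\ell_{j,\mathbf a}$. With $p_0=f_0$ and $p_m=f_m$, define

$$f(\mathbf y,z)=\sum_{i=0}^m\eta^{i^2}z^ip_i(\mathbf y),\qquad
G_j(\mathbf y,\zeta)=\eta^{j^2}\zeta^{-j}f(\mathbf y,\eta^{-2j}\zeta)=\sum_{i=0}^m\eta^{(i-j)^2}\zeta^{i-j}p_i(\mathbf y).$$

For each pair $(j,\mathbf a)$, impose at an unknown point $(\mathbf y_{j,\mathbf a},\zeta_{j,\mathbf a})$ the equations

$$G_j=0,\qquad\nabla_{\mathbf y}G_j=\mathbf 0,\qquad\eta^{-1}\partial_\zeta G_j=0.$$

They extend smoothly to $\eta=0$, where they become $p_j=0$, $\nabla p_j=\mathbf 0$, and $p_{j+1}-\zeta^{-2}p_{j-1}=0$. If $\sigma=\pm1$ is the sign of $\nabla^2f_j(\mathbf a)$, a solution at $\eta=0$ is

$$\theta_{j,\mathbf a}=0,\qquad\mathbf y_{j,\mathbf a}=\mathbf a,\qquad\zeta_{j,\mathbf a}=-\sigma\sqrt{f_{j-1}(\mathbf a)/f_{j+1}(\mathbf a)}.$$

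At this solution the Jacobian of the whole system in $(\theta,\mathbf y,\zeta)$ is block triangular. Its diagonal blocks are the identity, the matrices $\nabla^2f_j(\mathbf a)$, and the numbers $\beta=2\zeta_{j,\mathbf a}^{-3}f_{j-1}(\mathbf a)$. By (5), $\beta$ has sign $\sigma$. The implicit function theorem gives a solution for small $\eta>0$, at which

$$\nabla^2G_j=\begin{pmatrix}\nabla^2f_j(\mathbf a)+O(\eta)&O(\eta)\\O(\eta)&\eta\beta+O(\eta^2)\end{pmatrix}.$$

This matrix is definite with sign $\sigma$. Hence $f$ has a solitary zero at $(\mathbf y_{j,\mathbf a},\eta^{-2j}\zeta_{j,\mathbf a})$, with Hessian of sign $\sigma(-\sigma)^j$. It is a minimum only if $j$ is even and $\sigma=1$. The number of these zeros is $\sum_{j=1}^{m-1}\binom{m-j-1}{d-1}=\binom{m-1}{d}$, and the number of minima is at most $\sum_{i=1}^l\binom{l-i}{d-1}=\binom ld$.

To prove admissibility, evaluate $\eta^{i^2}z^i\ell_{i,\mathbf b}(\mathbf y)$ at the zero indexed by $(j,\mathbf a)$ and multiply by $\eta^{j^2}\zeta_{j,\mathbf a}^{-j}$. The resulting square matrix has entries $\eta^{(i-j)^2}\zeta_{j,\mathbf a}^{i-j}\ell_{i,\mathbf b}(\mathbf y_{j,\mathbf a})$ and tends to the identity as $\eta\to0$.

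Finally, $f$ has degree $m$ and its restriction to $z=0$ is $f_0$, which is suitable and of the same degree. So $f$ is suitable. □

**Theorem 7.** *Let $d\ge2$, $m\ge5$, and $1\le n\le n_*$, with $n_*$ as in (1). For every $\Omega$, $\mu$, and $0<\varepsilon<1$, each of the settings (a) and (b) of Lemma 5 admits an $n$-point trap with prior variance $1$, posterior variance at least $1-\varepsilon$, and positive-definite Hessian. All weights can be taken positive if*

$$n\le\max\Big\{\binom{m-1}{d}-\binom ld,\ \Big(1-\frac{30}{d}\Big)N\Big\}.$$

*Proof.* For the first term in each maximum, apply Lemma 5 to $n$ of the zeros from Lemma 6, taking the maxima first.

For the second term we may assume $d>30$. We use a grid, as di Dio and Kummer [16] did to bound Carathéodory numbers. Let $\omega(x)=\prod_{j=1}^l(x-j)$ and

$$f(\mathbf x)=-\sum_{i=1}^d\omega(x_i)^2\big(m^2+(-1)^ix_i^{m-2l}\big).\tag{6}$$

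The leading part $-\sum_i(-1)^ix_i^m$ takes both signs. For $d\ge3$ it is irreducible, since it defines a smooth projective hypersurface. Thus $f$ is suitable. Every point of $\{1,\dots,l\}^d$ is a solitary zero and a maximum.

The monomials with all exponents below $l$ are independent on this grid. Hence the grid has an admissible subset of size at least $N-dN_{m-l}^d$. Since $l\ge2$ and $m\le3l$,

$$\frac{N_{m-l}^d}{N}=\prod_{i=1}^d\Big(1-\frac l{m+i}\Big)\le\prod_{i=1}^d\Big(1-\frac2{6+i}\Big)=\frac{30}{(d+5)(d+6)}.$$

Lemma 5 completes the proof. □

Because the Hessian is positive-definite, these traps survive small perturbations of the kernel and of the moments.

**Corollary 8.** *Let $\tau(d,m)$ be the largest number of nodes in a trap, over all $\Omega$, $\mu$, and polynomial kernels of degree $m$. Then $\tau(d,m)/N_m^d\to1$ as $d+m\to\infty$ with $d\ge2$ and $m\ge5$.*

*Proof.* We have $\lfloor n_*\rfloor\le\tau<N$. The second term in (1) handles large $d$ uniformly in $m$. For fixed $d$, the first is asymptotic to $N$. □

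## 4. THE EXACT THRESHOLD IN TWO VARIABLES

Let $d=2$. Counting singular zeros does not give the sharp bound, since a reducible residual can have more than $g(m)$ of them, even infinitely many. We show instead that surplus nodes can be moved without changing the functional $Q$.

Call $Q$ *rigid* if, in some neighbourhood of its nodes $\mathcal X$, no other nodes carry a rule equal to $Q$ on $\mathbb P_m^2$. The Bayesian rule at a trap is rigid, because such nodes would have variance at most $V(\mathcal X)$.

Besides Bézout's theorem and the genus bound, we use three classical facts. In the first two, $a$ and $b$ have degrees $\alpha$ and $\beta$ and exactly $\alpha\beta$ common zeros in $\mathbb C^2$, so that $J_{a,b}=\det(\nabla a,\nabla b)$ is non-zero at each.

— *Noether's theorem* [15]. A polynomial of degree at most $m$ that vanishes at the common zeros equals $ac+bc'$, with $\deg c\le m-\alpha$ and $\deg c'\le m-\beta$.

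— *The Euler–Jacobi formula* [15]. If $\deg q\le\alpha+\beta-3$, the sum of $q/J_{a,b}$ over the common zeros is zero.

— *Hilbert's theorem* (see [17]). Outside a proper algebraic subset, every complex ternary quintic form is a sum of seven fifth powers of linear forms, and the summands are unique up to order.

The multiples of a polynomial of degree $\alpha\le m$ have codimension

$$h(\alpha)=N_m^2-N_{m-\alpha}^2=\alpha m-\alpha(\alpha-3)/2$$

in $\mathbb P_m^2$. Its zero set therefore contains at most $h(\alpha)$ admissible nodes.

**Lemma 9.** *Let $Q$ have admissible nodes and non-zero weights. Suppose that $s$ nodes are non-singular zeros of a real polynomial $a$ of degree $\alpha\le m$ that is irreducible over $\mathbb C$. If $2s>\max\{\alpha m,m+1\}$, these nodes admit a non-trivial continuous motion along $a=0$ that, with adjusted weights, leaves $Q$ unchanged.*

*Proof.* The positions on the curve and the weights form a manifold of dimension $2s$. It maps into the $h(\alpha)$-dimensional space of functionals that annihilate the multiples of $a$.

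A polynomial annihilated by the image of the differential vanishes, together with its tangential derivative, at all $s$ nodes. By Bézout's theorem it is a multiple of $a$. The map is thus a submersion.

Moreover $2s>h(\alpha)$; for $\alpha=2$ this uses that $2s$ is even. The fibre therefore has positive dimension. The nodes vary along it, because admissible nodes determine the weights. □

One configuration escapes this lemma and needs the second-order condition.

**Lemma 10.** *Let $m=2\kappa\ge6$. Suppose that a local minimum has residual $r=ab$, where $a$ and $b$ are coprime, irreducible over $\mathbb C$, and of degree $\kappa$. If $\kappa^2$ nodes are common zeros of $a$ and $b$, then $Q$ is not rigid.*

*Proof.* We alter only these $\kappa^2$ nodes and their weights, and all sums run over them. Put $J_i=J_{a,b}(\mathbf x_i)$ and

$$D=\Big\{\xi\in\mathbb R^{\kappa^2}:\sum_i\xi_ic(\mathbf x_i)=0\text{ for all }c\in\mathbb P_\kappa^2\Big\}.$$

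Given $\xi,\xi'\in D$, define $\mathbf v_i$ by $w_i\mathbf v_i\cdot\nabla a(\mathbf x_i)=\xi_i$ and $w_i\mathbf v_i\cdot\nabla b(\mathbf x_i)=\xi_i'$. By Noether's theorem, the functional $q\mapsto\sum_iw_i\mathbf v_i\cdot\nabla q(\mathbf x_i)$ annihilates every $q\in\mathbb P_m^2$ that vanishes at these nodes. It therefore equals $-\sum_iu_i\delta_{\mathbf x_i}$ for some $u_i$.

The rule $Q_t$ with nodes $\mathbf x_i+t\mathbf v_i$ and weights $w_i+tu_i$ satisfies

$$\|Q_t-Q\|^2=O(t^4),\qquad Q_t(r)=t^2\sum_i\xi_i\xi_i'/w_i+O(t^3).$$

By (3), the last sum is non-positive. Replacing $\xi'$ by $-\xi'$ shows that it is zero.

As $\kappa\le2\kappa-3$, the Euler–Jacobi formula gives $(1/J_i)_i\in D$. Hence $(1/(w_iJ_i))_i$ is orthogonal to $D$. In other words, some $c\in\mathbb P_\kappa^2$ satisfies

$$c(\mathbf x_i)=\frac1{w_iJ_i}\ne0.$$

For small $t\ne0$, the polynomials $a$ and $b+tc$ have a simple real common zero $\mathbf x_i(t)\ne\mathbf x_i$ near each $\mathbf x_i$. Apply the Euler–Jacobi formula to $a$ and $b(b+tc)$. Their Jacobian is $tcJ_{a,b}$ at $\mathbf x_i$ and $-tcJ_{a,b+tc}$ at $\mathbf x_i(t)$. Since $m\le3\kappa-3$, we obtain

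$$\sum_iw_iq(\mathbf x_i)=\sum_i\frac{q}{c\,J_{a,b+tc}}\big(\mathbf x_i(t)\big)\quad\text{for all }q\in\mathbb P_m^2.$$

So $Q$ is not rigid. □

**Theorem 11.** *Let $d=2$ and $m\ge5$. An $n$-point trap exists for some measure and some polynomial kernel of degree $m$ if and only if $n\le(m-1)(m-2)/2$. The same holds if only orthonormal kernels are allowed.*

*Proof.* Theorem 7 gives existence. For the converse we prove that $n\le g(m)$ at every local minimum with $V>0$ whose rule is rigid.

**Degree five.** Suppose that $n\ge7$ and select seven nodes. Let $\Phi:\mathbb R^{21}\to(\mathbb P_5^2)^*\cong\mathbb R^{21}$ send seven nodes and weights to their functional, and let $P$ be the selected parameter point. Identify $\delta_{\mathbf x}$ with the form $(z_0+x_1z_1+x_2z_2)^5$. Hilbert's theorem shows that, outside a nowhere dense set of parameters, $\Phi$ has non-zero Jacobian and its fibres consist only of reorderings.

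By rigidity, a sufficiently small closed ball $B$ about $P$ contains no other point of the fibre of $P$. We may also assume that it contains no two reorderings of the same point. The Brouwer degree of $\Phi|_B$ is constant near $\Phi(P)$. Computing it at the image of a general point near $P$ gives $\pm1$, so $\Phi(B)$ is a neighbourhood of $\Phi(P)$.

Nodes arbitrarily near $\mathcal X$ therefore carry $Q+t(\mu-Q)$ for some small $t>0$. Their variance is at most $(1-t)^2V$, a contradiction.

**Degree at least six.** Factor $r$ over $\mathbb R$ as a constant times $\prod_ja_j^{e_j}$, with the $a_j$ irreducible and pairwise coprime, and put $\alpha_j=\deg a_j$. Let $t_j$ and $s_j$ count the nodes that are singular and non-singular zeros of $a_j$, respectively. If $a_j$ is irreducible over $\mathbb C$, the genus bound and Lemma 9 give

$$t_j\le g(\alpha_j),\qquad2s_j\le\max\{\alpha_jm,m+1\}.\tag{7}$$

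Otherwise $a_j$ is a product of two conjugate factors, up to a constant. Its real zeros are common zeros of these factors, so

$$t_j\le\alpha_j^2/4,\qquad s_j=0.\tag{8}$$

Suppose first that a factor of type (7), say $a_1$, has degree $\alpha>m/2$. Then $e_1=1$ and $\alpha\ge4$. For $j\ge2$ we have $\alpha_j<\alpha$, and (7) and (8) give $t_j+s_j\le\alpha_j(m+\alpha-3)/2$. Here we use $g(\alpha_j)\le\alpha_j(\alpha_j-2)/2$ when $\alpha_j\ge2$. Each node is a singular zero of $a_1$ or a zero of another factor. Hence

$$n\le g(\alpha)+\tfrac12(m-\alpha)(m+\alpha-3)=g(m).$$

Suppose next that all factors of type (7) have degree at most $m/2$. A node that is singular on no factor lies on at least two factors, counted with multiplicity. Therefore

$$n\le\sum_j(t_j+e_js_j/2)\le\sum_je_j(t_j+s_j/2).\tag{9}$$

Put $\lambda=(g(m)+1)/m=(m-3)/2+2/m$. For lines and for factors of type (8), the ratio $(t_j+s_j/2)/\alpha_j$ is at most $(m+1)/4<\lambda$. For the other factors it is at most

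$$\frac m4+\frac{\alpha_j-3}{2}+\frac1{\alpha_j},$$

which increases strictly for $\alpha_j\ge2$ and equals $\lambda$ at $\alpha_j=m/2$. Thus $n\le\lambda m=g(m)+1$.

If equality holds, then $\deg r=m$ and every factor is of type (7), of degree $\kappa=m/2$, with $t_j=g(\kappa)>0$. Equality in (9) then forces $e_j=1$, so $r=ab$. At least $g(m)+1-2g(\kappa)=\kappa^2$ nodes are common zeros of $a$ and $b$. This contradicts Lemma 10. □

In high degree, strictness is not needed.

**Theorem 12.** *Let $d=2$, $m\ge17$, and $n>(m-1)(m-2)/2$. For every measure and every polynomial kernel of degree $m$, the Bayesian rule at any local minimum of $V$ is classical.*

*Proof.* Suppose that $V>0$. Nearby nodes that carry the same functional $Q$ form a local minimum with the same residual. By Lemma 4 they are singular zeros of $r$. If $r$ is square-free, it has finitely many of these. Then $Q$ is rigid and the preceding proof applies.

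Otherwise write $r=u^2v$ with $v$ square-free and $\alpha=\deg u\ge1$. At most $h(\alpha)$ nodes lie on $u=0$, and the rest are singular zeros of $v$. By the genus bound and Bézout's theorem, a square-free curve of degree $\beta$ with $c$ complex components has at most $g(\beta)+c-1\le\binom\beta2$ singular points. Hence

$$n\le h(\alpha)+\binom{m-2\alpha}{2}.$$

The right side is convex in $\alpha$. At $\alpha=2$ it is $g(m)-m+10$. At $\alpha=\lfloor m/2\rfloor$ it is $3m(m+2)/8$ for even $m$ and $(m-1)(3m+7)/8$ for odd $m$. These values are at most $g(m)$ for $m\ge17$, so only $\alpha=1$ remains.

If $v$ has no linear factor over $\mathbb C$, it has at most $\binom{m-3}{2}+(m-4)/2$ singular points. If it has one, that line contains at most $(m+1)/2$ nodes outside $u=0$. Indeed, a non-real line has at most one real point, and on a real line more nodes would, by Lemma 9, give infinitely many singular zeros of $r$ on a simple component. The remaining factor of $v$ has at most $\binom{m-3}{2}$ singular points. In both cases

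$$n\le\tfrac32(m+1)+\binom{m-3}{2}\le g(m),$$

a contradiction. □

## 5. SOME EXAMPLES

**The square.** Take the uniform measure on $(-1,1)^2$ and $m=19$, so that $N=210$. The product Gauss–Legendre rule gives zero variance with $100$ nodes. For suitable bases there are traps with $153$ nodes, and traps with $117$ nodes and positive weights. From $154$ nodes on, every local minimum is classical, whatever the basis.

**Degree five.** For the standard Gaussian measure, the McNamee–Stenger rule [18] gives zero variance with $2d^2+1$ nodes. For $d\ge3$ and a suitable basis, the polynomial (6) gives a trap with $\sum_{i=0}^5\binom di$ nodes and positive weights. When $d=20$, these numbers are $801$ and $21\,700$.

**The restrictions on the degree.** Let $\Omega=\mathbb R^2$, and let $Q$ have negative weights on an admissible set of zeros of a non-zero $r\ge0$. As $(\mu-Q)(r)>0$, some inner product satisfies (2), and (3) shows that the nodes form a local minimum. The choice $r=(x_1^2-1)^2+(x_2^2-1)^2$ gives a trap with $4>g(4)$ nodes. The choice $r=(x_2-x_1^8)^2$ gives a local minimum with $h(8)=108>g(16)$ nodes. So Theorem 11 fails for $m=4$ and Theorem 12 fails for $m=16$.

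**Polynomial networks.** Let $\mathbf z$ be standard Gaussian in $\mathbb R^{d+1}$. For a form $T$ of degree $m$, consider the loss

$$\mathbb E\Big[\Big(T(\mathbf z)-\sum_{i=1}^nu_i(\mathbf b_i^{\mathsf T}\mathbf z)^m\Big)^2\Big].\tag{10}$$

A *spurious valley* is a connected component of a sublevel set that contains no global minimum [8].

**Corollary 13.** *If $d\ge2$, $m\ge5$, and $n_0\le n\le n_*$, then for some $T$ the loss (10) has minimum zero and has a spurious valley.*

*Proof.* Identify functionals on $\mathbb P_m^d$ with forms by sending $\delta_{\mathbf x}$ to $((1,\mathbf x)^{\mathsf T}\mathbf z)^m$. The mean-square norm is then dual to an inner product on $\mathbb P_m^d$. The minimum of (10) is zero by Proposition 2.

Take $f$ as in the proof of Theorem 7 and $Q$ as in the proof of Lemma 5, and put $T=Q+\langle f,\cdot\rangle$. Identity (3), with $T$ in place of $\mu$, shows that the nodes and weights of $Q$ form a strict local minimum of value $\|f\|^2>0$. The parameters $\mathbf b_i=\lambda_i(1,\mathbf x_i)$, $u_i=w_i\lambda_i^{-m}$ with $\lambda_i>0$ form a closed connected set. By strictness it is relatively open in the sublevel set of that value, so it is a component. □

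Every form is a sum of $n_0$ terms, while $n_*/n_0\to\infty$ as $d\to\infty$ with $m$ fixed. The conjecture in [8, Section 3.1.3] therefore fails for the activation $z^m$ whenever $m\ge5$.

## 6. CONCLUSIONS AND DISCUSSION

In one variable, every local minimum of the variance is classical as soon as there are enough nodes for a Gaussian rule. In two or more variables and degree at least five, a guarantee valid for all measures requires asymptotically as many nodes as plain interpolation, even for orthonormal kernels. In two variables the exact threshold for strict local minima is the genus of a smooth plane curve of degree $m$.

Three questions remain open here:

— What is the exact value of $\tau(d,m)$ for $d\ge3$?

— What is the threshold when the weights must be positive? For fixed $d\ge2$ and $m\to\infty$, Theorem 7 gives the lower bound $(1-2^{-d}-o(1))N$.

— What happens for the orthonormal kernel of a standard measure? For the Gaussian measure, (2) with $q=\Delta r-\mathbf x\cdot\nabla r$ gives $\sum_iw_i\Delta r(\mathbf x_i)=\int|\nabla r|^2\,\mathrm d\mu>0$ at any local minimum with $V>0$. The hypothesis of Lemma 4(ii) then cannot hold, so traps in that setting would need a different construction.
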